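# Oscillating path flows and sharp rates for scaled gradient projection in network equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study IDA-SO, the decomposition method recommended by Cassioli, Di Lorenzo and Sciandrone for symmetric network equilibrium. It multiplies the projected gradient direction of each origin/destination pair by the maximum feasible step, truncated at a bound $B$. We consider exact arithmetic, arbitrary feasible starting points, and one Armijo step per origin in each sweep, with initial trial step one.

For BPR costs with powers at least one, the path flows converge whenever $B$ is finite. We show that this fails without the bound, for every backtracking factor at most $1/2$. On a ten-arc network with strictly increasing affine, or quartic, costs, almost the whole demand of one pair moves back and forth between two paths forever. This happens for a set of starting points of positive measure.

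We also determine the worst-case number of sweeps needed to reach objective error $\epsilon$, uniformly in $B$. For powers between one and four, with constant costs allowed, it is of order $\min\{\epsilon^{-11/5},B\epsilon^{-3/5}\}$, up to factors depending on the network and the line search parameters. Thus scaling can slow the method by the full factor $B$, and can make it slower than Frank-Wolfe.

**Keywords:** network equilibrium, decomposition method, scaled projected gradient, nonconvergence, lower bound.

## 1 Introduction

A network equilibrium model predicts how travel demand is distributed over a congested network when every user chooses a cheapest route. Many applications need the flows on the routes as well as those on the arcs. Equilibrium route flows are generally not unique, even when the arc flows are [2]. It is therefore natural to ask whether a path-based algorithm settles on one solution.

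Consider a directed graph with $P$ origin/destination (OD) pairs. Pair $p$ has demand $r_p$, and $x_{(p)}$ is the vector of flows on its paths. The arc flows are $y=Hx$, where $H$ is the arc-path incidence matrix. If arc $i$ has a continuous nondecreasing cost $s_i$, the equilibria are the solutions of

$$
\min_{x\in\mathcal F}\ f(x)=\sum_i\int_0^{y_i}s_i(t)\,dt,\qquad
\mathcal F=\prod_{p=1}^P\{x_{(p)}\ge0:\ e^Tx_{(p)}=r_p\}. \tag{1}
$$

We write $E(x)=f(x)-\min_{\mathcal F}f$.

Cassioli, Di Lorenzo and Sciandrone [8] solve (1) by combining decomposition, column generation and gradient projection. They prove that all limit points are equilibria. Their experiments favour IDA-SO, a variant of their origin-based method IDA-O in which the direction of each pair is extended to the boundary of its simplex. They observe that their convergence theory applies if the scaling factors are bounded. They give no value for the bound and no rate.

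We determine how far these guarantees can be strengthened for BPR costs with powers in $[1,q]$, constant costs included. Let $B\in[1,\infty]$ be the bound.

- Optimality of the limit points needs no bound. With a finite bound, the whole sequence converges (Proposition 1).
- With $B=\infty$, the path flows can oscillate forever although the arc flows converge (Proposition 3). The example requires $\delta(1-\gamma)<1/2$, where $\gamma\in(0,1/2)$ is the Armijo constant and $\delta$ the backtracking factor. This holds whenever $\delta\le1/2$.
- For all $\gamma$ and $\delta$, the number of sweeps needed from the worst starting point has matching upper and lower bounds in $\epsilon$ and $B$ (Propositions 1 and 4).

For $q=4$, the last result gives order $\epsilon^{-3/5}$ for IDA-O and order $\epsilon^{-11/5}$ for unbounded scaling. The Frank-Wolfe method needs $O(\epsilon^{-1})$ iterations [11]. Both a sweep and a Frank-Wolfe iteration use one shortest path tree per origin.

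For convex problems with a solution, the iterates of ordinary gradient projection converge [10]. Convergence results for scaled methods, such as [6, 13], assume uniformly bounded scaling matrices. Our upper bounds adapt the error bound approach of [12, 4] and the finite length argument of [1].

The closest negative results we know are those of Bolte and Pauwels [5], on exact block minimization among other methods, and of Bolte, Combettes and Pauwels [3], on Frank-Wolfe. They obtain nonconvergent iterates from specially constructed smooth convex functions. In our example the objective can be a convex quadratic, and no tie-breaking is involved. Slow progress caused by zigzagging near a face is classical [7]. Here we use a second origin to turn a vanishing zigzag into an oscillation of fixed amplitude. We know of no earlier lower bound or nonconvergence result for IDA-SO.

Section 2 states the algorithm and proves the upper bounds. Section 3 contains the constructions, and Section 4 discusses their scope. Appendix A collects standard estimates, and Appendix B verifies the properties of two auxiliary OD pairs.

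## 2 The scaled decomposition algorithm

We work with the following costs.

**Assumption 1.** *For some $q\ge1$, every arc has cost $s_i(y)=\phi_i+\psi_i y^{q_i}$, with $\phi_i>0$, $\psi_i\ge0$ and $1\le q_i\le q$.*

As in [8], let $\mathcal F_p(x)$ be the face of the simplex of pair $p$ spanned by its used paths and one shortest path at $x$. The following algorithm is IDA-SO with one inner iteration, the setting of the experiments reported in [8]. We impose the bound by truncation, so $B=1$ gives IDA-O.

> **Algorithm 1: IDA-SO with bound $B$**
>
> **Input:** $x^0\in\mathcal F$, $B\in[1,\infty]$, $\gamma\in(0,1/2)$, $\delta\in(0,1)$.
>
> Starting from $x=x^0$, visit the origins cyclically. At each origin:
>
> 1. For each of its pairs, compute $d_{(p)}=P_{\mathcal F_p(x)}[x_{(p)}-\nabla_{(p)}f(x)]-x_{(p)}$.
> 2. If $d_{(p)}\ne0$, set $\beta_p=\max\{\beta:\ x_{(p)}+\beta d_{(p)}\ge0\}$ and $\tilde d_{(p)}=\min\{\beta_p,B\}\,d_{(p)}$. All other components of $\tilde d$ are zero.
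> 3. Take the first $\alpha\in\{1,\delta,\delta^2,\dots\}$ such that $f(x+\alpha\tilde d)\le f(x)+\gamma\alpha\nabla f(x)^T\tilde d$.
> 4. Set $x\leftarrow x+\alpha\tilde d$.

A *sweep* visits every origin once, and $x^k$ is the point reached after $k$ sweeps. Let $N(\epsilon,B)$ be the supremum, over starting points and choices of shortest paths, of the first $k$ with $E(x^k)\le\epsilon$. Define

$$
T_q(\epsilon,B)=
\begin{cases}
\min\left\{\epsilon^{-\frac{3q-1}{q+1}},\ B\epsilon^{-\frac{q-1}{q+1}}\right\}&\text{if }q>1,\\[1mm]
B\ln\left(1+\dfrac1{B\epsilon}\right)&\text{if }q=1,
\end{cases}
$$

with $T_1(\epsilon,\infty)=1/\epsilon$.

We set $\nu=2q/(q+1)\in[1,2)$. Norms are Euclidean. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the network and on $q,\gamma,\delta$.

**Proposition 1.** *Suppose that Assumption 1 holds.*

*(i) For all $B\in[1,\infty]$ and $\epsilon\in(0,1]$, we have $N(\epsilon,B)\le C\,T_q(\epsilon,B)$. In particular, every limit point is an equilibrium.*

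*(ii) If $B<\infty$, then $\{x^k\}$ converges.*

*Proof.* Write $E_k=E(x^k)$. Let $D_k$ be the largest value of $-\nabla f(x)^T\tilde d$ in the sweep starting at $x^k$. Let $x^\star$ be an equilibrium nearest to $x^k$, at distance $\ell$.

Fix a pair $p$. When it is processed, its flows still equal $x^k_{(p)}$. Let $\bar c_j$ be the cost of its path $j$ at that moment, minus the cost of its shortest path. Proposition 5(i) in Appendix A gives

$$\bar c_j\min\{x^k_j,\bar c_j\}\le4D_k.$$

Considering the cases $x_j^k\le\bar c_j$ and $x_j^k>\bar c_j$ separately, we obtain

$$\bar c_j(x_j^k-x_j^\star)\le4D_k+2\ell\sqrt{D_k}.$$

By Proposition 5(iii), the gradient changes by at most $C\sqrt{D_k}$ during the sweep. We sum over all paths and use $e^T(x^k_{(p)}-x^\star_{(p)})=0$. Convexity and Proposition 5(iv) yield

$$E_k\le\nabla f(x^k)^T(x^k-x^\star)\le C\left(D_k+\sqrt{D_k}\,E_k^{1/(q+1)}\right).$$

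Since $E$ is bounded on $\mathcal F$, this implies $D_k\ge cE_k^\nu$. The Armijo condition and Proposition 5(ii) now give

$$E_k-E_{k+1}\ge c\left(E_k^\nu/B+E_k^{2\nu}\right). \tag{2}$$

Consequently

$$N(\epsilon,B)\le1+C\int_\epsilon^\infty\frac{dt}{t^\nu/B+t^{2\nu}}\le C\,T_q(\epsilon,B),$$

which proves (i).

Let $B<\infty$. The algorithm does not move from an equilibrium, so we may assume $E_k>0$ for all $k$. Proposition 5(ii), the Armijo condition and (2) imply

$$\|x^{k+1}-x^k\|\le C\sqrt{B(E_k-E_{k+1})}\le CB\,\frac{E_k-E_{k+1}}{E_k^{\nu/2}}.$$

The sum over $k$ is at most $CB\int_0^{E_0}t^{-\nu/2}dt<\infty$. This proves (ii). □

## 3 Worst-case networks

### 3.1 Draining pairs

Both constructions contain a pair that gradually empties its expensive arcs. The resulting decrease of $f$ lets the line search accept steps that overshoot in the other pairs of the same origin.

A *draining pair* has demand one and uses private parallel arcs. We need two types.

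- **Type I** has two arcs, with costs $1+y^q$ and $3+y^q$. Let $z$ be the flow on the second. The state is *admissible* if $0<z<1/(4q)$.
- **Type II** has three arcs, with costs $1$, $1+y^q$ and $2$. Let $z$ and $\xi$ be the flows on the second and third. The state is *admissible* if $0<z<1/4$ and $0<\xi<z^{2q}$.

Let $g$ be the contribution of the pair to $E$. Let $-G$ be the derivative of $g$ along the scaled direction. A prime denotes the value after a step $\alpha$. The next proposition is proved in Appendix B.

**Proposition 2.** *At an admissible state, $\beta_p=1$. For $0<\alpha\le1$,*

$$g'-g=-\alpha G+\rho(\alpha),\qquad 0\le\rho(\alpha)\le\alpha^2G/4. \tag{3}$$

*If $\alpha<1$, the new state is admissible and*

$$(1-2\alpha)G\le G'\le G. \tag{4}$$

*For type I, we have $g,G\in[z,2z]$ and $z'=(1-\alpha)z$. For type II,*

$$
g=\frac{z^{q+1}}{q+1}+\xi,\qquad
\frac{z^{2q}}2\le G\le\frac{z^{2q}}2+\xi,\qquad
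\frac{\alpha z^q}4\le z-z'\le\frac{\alpha z^q}2. \tag{5}
$$

### 3.2 A network with oscillating path flows

Open sets and Lebesgue measure are taken in the affine hull of $\mathcal F$.

**Proposition 3.** *Let $q\ge1$, $0<\theta<1/2$ and $\delta(1-\gamma)<1/2$. There are a network and a nonempty open set $U\subset\mathcal F$ with the following properties.*

*(i) The network has two origins, five OD pairs and ten arcs. Every cost has the form $\phi_i+\psi_iy^q$, with $\phi_i,\psi_i>0$.*

*(ii) Let $B=\infty$. For almost every $x^0\in U$, the flow $a_k$ on a fixed path of a pair with demand one satisfies*

$$\liminf_{k\to\infty}a_k\le\theta,\qquad\limsup_{k\to\infty}a_k\ge1-\theta. \tag{6}$$

*The arc flows converge, and $E(x^k)=\Theta(1/k)$.*

*(iii) There is a variant with eleven arcs, two of constant cost, on which (6) holds and*

$$E(x^k)=\Theta\big(k^{-(q+1)/(3q-1)}\big),$$

*again for $B=\infty$ and almost every point of a nonempty open set.*

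The first origin will move flow in two pairs, and the second origin will almost cancel both movements. It slightly overcorrects the first pair, which therefore keeps its direction. It slightly undercorrects the second pair, which therefore alternates. A shared arc lets this alternating movement reverse the first pair, but only when that pair is close to an end of its feasible interval.

*Proof.* **The network.** Set

$$
\Lambda=\frac{100}\delta,\quad \mu=\frac1{4\Lambda},\quad \eta=\frac{\theta\mu}8,\quad \sigma=\frac2\delta,\quad
K=\begin{pmatrix}-1&-\theta/(2\eta)\\-\theta/(2\eta)&1/(\mu\eta^2)\end{pmatrix}.
$$

The matrix $K$ has negative determinant, so it is nonsingular. Let $Q=\sigma(I-\kappa K)$, where $\kappa>0$ will be taken sufficiently small. Then $Q_{ii}>Q_{12}>0$. The constants in $O(\cdot)$ below depend only on $q,\theta,\gamma,\delta$. In particular, they do not depend on $\kappa$ or $k$.

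The nodes are $o_1,o_2,n,t_1,t_2,t_3$, and origin $o_1$ is processed first. The OD pairs and all their paths are as follows.

| OD pair | demand | paths |
|---|---|---|
| $(o_1,t_1)$ | $1$ | $o_1nt_1$, $\ o_1t_1$ |
| $(o_1,t_2)$ | $\eta$ | $o_1nt_2$, $\ o_1t_2$ |
| $(o_2,t_i)$, $i=1,2$ | $4$ | $o_2o_1nt_i$, $\ o_2o_1t_i$, $\ o_2t_i$ |
| $(o_1,t_3)$ | $1$ | the arcs of a draining pair |

We use type I for (i) and (ii), and type II for (iii). We call the paths through $n$ *upper*, those using an arc $o_1t_i$ *lower*, and the arcs $o_2t_i$ *bypasses*.

Let $a$ and $\eta b$ be the upper flows of the first two pairs. Let $2+v_i$ be the total upper flow to $t_i$, and let $\zeta_i$ be the flow on its bypass. Together with the state of the draining pair, $(a,b,v,\zeta)$ are affine coordinates on $\mathcal F$.

At $v=\zeta=0$, the five arcs $o_1n$, $nt_i$, $o_1t_i$ carry flows between $2$ and $4$. Choose their coefficients $\psi$ so that their cost derivatives at these flows are

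$$Q_{12}\ \text{ on }o_1n,\qquad (Q_{ii}-Q_{12})/2\ \text{ on both }nt_i\text{ and }o_1t_i.$$

Take $\phi=1$ on $o_1n$. On $nt_i$ and $o_1t_i$, choose the two values of $\phi$, the smaller being $1$, so that the upper and lower paths have equal cost at $v=\zeta=0$. Give $o_2o_1$ the cost $1+y^q$. Give each bypass the cost $\bar\phi+y^q$, where $\bar\phi-2$ is the maximum over $\mathcal F$ of the costs of the upper and lower paths. All these data remain bounded as $\kappa\to0$.

Outside the draining pair, the arc flows depend only on $(v,\zeta)$, and $v=\zeta=0$ satisfies the equilibrium conditions. Hence $E=g+\Phi(v,\zeta)$, where near zero

$$
\begin{aligned}
\Phi&=\tfrac12v^TQv+O(\|v\|^3+\|\zeta\|),\\
u:=\nabla_v\Phi&=Qv+O(\|v\|^2+\|\zeta\|),\\
\nabla_v^2\Phi&=Q+O(\|v\|+\|\zeta\|).
\end{aligned} \tag{7}
$$

The component $u_i$ is the cost of the upper path to $t_i$ minus that of the lower path.

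**The invariant.** We say that a *tie* occurs at sweep $k$ if $u_1^k=0$. We prove that, up to and including the first tie, the draining pair is admissible and

$$G_k\le\kappa^2,\qquad\|v^k\|\le\sqrt\kappa\,G_k,\qquad\zeta^k>0,\qquad\|\zeta^k\|\le G_k^3, \tag{8}$$

$$\eta\le a_k\le1-\eta,\qquad\mu\le b_k\le1-\mu,\qquad(-1)^ku_2^k<0. \tag{9}$$

Let $U$ consist of the points where the draining pair is admissible, (8) holds strictly, $a,b\in(1/3,2/3)$ and $u_2<0$. This set is open. It is nonempty, since we can take $v_1=0$, a small $v_2<0$, and a much smaller $\zeta$.

Assume that the invariant holds, with no ties, at sweeps $0,\dots,k$. Every path has positive flow, so the restricted sets are the full simplices.

**The step of $o_1$.** Since $B=\infty$, the scaled directions of $a$ and $b$ are

$$
w_k=\begin{cases}1-a_k&u_1^k<0,\\-a_k&u_1^k>0,\end{cases}\qquad
\omega_k=\begin{cases}1-b_k&k\text{ even},\\-b_k&k\text{ odd}.\end{cases}
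$$

Thus $v$ moves along $W=(w_k,\eta\omega_k)^T$. By (9), we have $|w_k|\ge\eta$ and $w_k^2\le\|W\|^2\le2w_k^2$. By (3), the Armijo test is

$$\frac{\rho(\alpha)}\alpha+\frac\alpha2W^T\bar QW\le(1-\gamma)\big(G_k-W^Tu^k\big),$$

where $\bar Q$ is an average of $\nabla_v^2\Phi$ along the step. For $\alpha=O(G_k)$ and small $\kappa$, (7) and (8) give

$$\tfrac12\sigma w_k^2\le W^T\bar QW\le3\sigma w_k^2,\qquad0\le-W^Tu^k\le G_k.$$

The test therefore holds at $\alpha=G_k/(6\sigma w_k^2)$ and fails at $\alpha=8G_k/(\sigma w_k^2)<1$. By convexity, the steps passing the test form an interval starting at zero. The accepted step $\alpha_k$ thus satisfies

$$\frac{\delta G_k}{6\sigma w_k^2}\le\alpha_k\le\frac{8G_k}{\sigma w_k^2}. \tag{10}$$

In particular, $\alpha_k$ is within constant factors of $G_k$, and $\alpha_k=O(\kappa^2)$. The draining pair remains admissible. The new value of $v$ is

$$v^+=v^k+\alpha_kW=\alpha_k\big(W+O(\sqrt\kappa)\big), \tag{11}$$

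so $\|v^+\|$ is also within constant factors of $G_k$.

**The step of $o_2$.** Let $u^+$ be the current value of $u$. The upper and lower flows of both pairs of $o_2$ are at least $1/2$. By the choice of $\bar\phi$, the projected direction of $(o_2,t_i)$ on its upper path, lower path and bypass is

$$\left(\frac{\zeta_i^k-u_i^+}2,\ \frac{\zeta_i^k+u_i^+}2,\ -\zeta_i^k\right).$$

Since $\zeta_i^k>0$, its maximum feasible step is one. Scaling leaves it unchanged.

Write a trial step as $\alpha=\delta\lambda\le1$. By (7) and (8), it takes $v^+$ to $(1-\lambda)v^++O(\kappa\|v^+\|)$. The change in $f$ is

$$\tfrac12\sigma\|v^+\|^2\big(\lambda^2-2\lambda+O(\kappa)\big).$$

The directional derivative is

$$-\tfrac12\|u^+\|^2+O(\|\zeta^k\|)=-\tfrac12\sigma^2\|v^+\|^2\big(1+O(\kappa)\big).$$

Since $\alpha\sigma=2\lambda$, the Armijo test becomes

$$\lambda\big(\lambda-2(1-\gamma)\big)+O(\kappa)\le0.$$

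Our assumptions give $1<2(1-\gamma)<1/\delta$. For small $\kappa$, the step $1$ is therefore rejected and the step $\delta$ is accepted. Hence $\zeta^{k+1}=(1-\delta)\zeta^k$ and

$$v^{k+1}=v^++\tfrac\delta2(\zeta^k-u^+)=\kappa Kv^++O(G_k^2). \tag{12}$$

We have $\|v^{k+1}\|=O(\kappa G_k)$. By (4), we also have $(1-O(\kappa^2))G_k\le G_{k+1}\le G_k$. This proves (8) at $k+1$.

**The signs.** Combining (7), (11) and (12), we get

$$
u^{k+1}=\sigma\kappa\alpha_k\big(KW+O(\sqrt\kappa)\big),\qquad
KW=\begin{pmatrix}-(w_k+\theta\omega_k/2)\\(\omega_k/\mu-\theta w_k/2)/\eta\end{pmatrix}.
$$

Take $\kappa$ so small that the error term has norm less than $\eta$. Since $|\omega_k|\ge\mu$, the component $u_2^{k+1}$ has the sign of $\omega_k$. This is the last condition in (9). The first component gives the rule

$$|w_k+\theta\omega_k/2|\ge\eta\quad\Longrightarrow\quad
\operatorname{sign}w_{k+1}=\operatorname{sign}(w_k+\theta\omega_k/2). \tag{13}$$

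In particular, $w_k$ and $w_{k+1}$ can have opposite signs only if $|w_k|<\theta$.

**The bounds on $a$.** Suppose that $a_{k+1}>1-\eta$. Then $w_k>0$. Since the steps are $O(\kappa^2)$, we have $k\ge2$ and $a_j>1-2\eta$ for $j=k-2,k-1$.

Let $j$ be the odd one of these two indices. Then

$$w_j+\theta\omega_j/2<2\eta-\theta\mu/2=-2\eta,$$

so $w_{j+1}<0$ by (13). If $j=k-1$, this is a contradiction. If $j=k-2$, then $w_{k-1}=-a_{k-1}<-1/2$, and (13) again gives $w_k<0$. The lower bound on $a_{k+1}$ follows by symmetry.

**The bounds on $b$.** For $k=0$ they follow from $b_0\in(1/3,2/3)$. Let $k\ge1$. If $w_{k-1}$ and $w_k$ have the same sign, then $|w_k|=(1-\alpha_{k-1})|w_{k-1}|$. Otherwise $|w_{k-1}|<1/2<|w_k|$. In both cases, (10) and $G_k\le G_{k-1}$ give

$$\alpha_k\le\Lambda\alpha_{k-1}.$$

Suppose that $k$ is odd, and write $\alpha=\alpha_{k-1}$. Then $b_{k+1}<b_k\le1-\mu$, and

$$b_{k+1}=(1-\alpha_k)\big(b_{k-1}+\alpha(1-b_{k-1})\big)\ge(1-\Lambda\alpha)\big(\mu+\alpha(1-\mu)\big)\ge\mu.$$

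The last inequality uses $\mu\le\Lambda\mu=1/4$ and $\Lambda\alpha\le1/2$. For even $k$, apply the same argument to $1-b$. The induction is complete.

**Ties occur only on a null set.** Fix $k$, the steps $\alpha_0,\dots,\alpha_{k-1}$, and the signs of $w_0,\dots,w_{k-1}$. There are countably many such choices. For each choice, the update formulas define $u_1^k$ as a smooth function of $x^0$ near every starting point that realizes it.

In these formulas, $a$, $b$, $\zeta$ and the draining pair do not depend on $v^0$. By (11) and (12), the Jacobian of $v^{j+1}$ with respect to $v^j$ is

$$I-\tfrac\delta2\nabla_v^2\Phi=\kappa\big(K+O(\kappa)\big),$$

which is nonsingular. The matrix $\nabla_v^2\Phi$ is nonsingular too. Thus $u_1^k$ has nonzero gradient with respect to $v^0$. The starting points that produce a tie lie in countably many smooth hypersurfaces, and so have measure zero.

**Oscillation and rates.** Consider a run with no ties. If $\sum_k\alpha_k$ were finite, (4) would bound $G_k$ away from zero. By (10), the same would hold for $\alpha_k$, a contradiction. Hence $\sum_k\alpha_k=\infty$.

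If the sign of $w_k$ were eventually constant, then $|w_{k+1}|=(1-\alpha_k)|w_k|$ would tend to zero, contrary to (9). The sign therefore changes infinitely often in both directions. At every change $|w_k|<\theta$, which proves (6).

By (7) and (8), $E(x^k)=g_k+O(G_k^2)$.

For type I, Proposition 2 and (10) give $z_k-z_{k+1}=\Theta(z_k^2)$. Thus $z_k$ and $E(x^k)$ are $\Theta(1/k)$. The arc flows converge because $z_k$, $v^k$ and $\zeta^k$ tend to zero.

For type II, they give $z_k-z_{k+1}=\Theta(z_k^{3q})$. Thus $z_k=\Theta(k^{-1/(3q-1)})$ and $E(x^k)=\Theta(z_k^{q+1})$, which proves (iii). □

Any finite initial part of such a run uses finitely many scaling factors, so it is reproduced for all sufficiently large finite $B$. On one fixed network, from one fixed starting point, the number of oscillations before convergence therefore tends to infinity with $B$.

### 3.3 A matching lower bound for every scaling bound

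We now show that Proposition 1(i) is sharp in both parameters. This result needs no relation between $\gamma$ and $\delta$. The network is fixed, while the starting point depends on $\epsilon$ and $B$.

**Proposition 4.** *Let $q\ge1$, $\gamma\in(0,1/2)$ and $\delta\in(0,1)$. There are a network satisfying Assumption 1 and constants $c,\epsilon_0>0$ such that*

$$N(\epsilon,B)\ge c\,T_q(\epsilon,B)\qquad\text{for all }B\in[1,\infty],\ 0<\epsilon\le\epsilon_0.$$

*The network has one origin, three OD pairs and seven arcs, two of constant cost.*

*Proof.* Set

$$\chi_*=(1-\delta^{1/4})^2\delta/8,\qquad M=2+1/\chi_*,\qquad\sigma_1=2M,\qquad\sigma_2=\sigma_1/\sqrt\delta.$$

The network consists of a draining pair of type II and two further pairs with the same origin. For $i=1,2$, pair $i$ has demand two and two private parallel arcs of cost $1+\sigma_iy$.

One of these two pairs starts at equilibrium and remains there. Write $\sigma$ for the slope of the other, and $1+t$, $1-t$ for its flows. It contributes $\sigma t^2$ to $E$. The scaled direction of $t$ is

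$$w=-\operatorname{sign}(t)\min\{1+|t|,\ B\sigma|t|\}.$$

By (3), the Armijo test is

$$\sigma\alpha^2w^2+\rho(\alpha)\le(1-\gamma)\alpha\big(G+2\sigma|tw|\big). \tag{14}$$

By (5), the inequality $E\le\epsilon$ requires $z\le z_\epsilon:=((q+1)\epsilon)^{1/(q+1)}$.

Let $c_1=\min\{\gamma/M^2,5^{-2q}\}$. Choose $c_0>0$ so that $B\epsilon^\nu<c_0$ implies $z_\epsilon\le\frac12(c_1/B)^{1/(2q)}$.

**Case 1: $B\epsilon^\nu<c_0$.** The two numbers $\log_\delta(B\sigma_i)$ differ by $1/2$. Choose $\sigma$ so that $\log_\delta(B\sigma)$ is at distance at least $1/4$ from the integers. For every trial step, $\lambda=\alpha B\sigma$ then satisfies

$$|1-\lambda|\ge1-\delta^{1/4}. \tag{15}$$

Put $\chi=B\sigma^2t^2/G$. Start with $z_0^{2q}=c_1/B$, any admissible $\xi_0$, and $t_0$ such that $\chi=1$. Note that $BG_0\le2\gamma/M^2$. We claim that the draining pair stays admissible and that

$$B\sigma|t|\le1,\qquad\chi\ge\chi_*. \tag{16}$$

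These conditions hold initially, since $(B\sigma t)^2=BG\chi$.

Under (16), we have $t'=(1-\lambda)t$, and (14) reads

$$\lambda+\frac{\rho(\alpha)}{\alpha G\chi}\le(1-\gamma)\left(2+\frac1\chi\right). \tag{17}$$

The accepted step has $\lambda\le M$, so $\alpha\le1/(2B)<1$ and admissibility is preserved. The test holds whenever $\lambda\le1/(4\chi)$. Since backtracking has occurred, $\lambda>\delta/(4\chi)$.

By (4), $\chi'\ge(1-\lambda)^2\chi$. If $\chi\le\delta/8$, then $\lambda>2$ and $\chi'\ge\chi$. Otherwise, (15) gives $\chi'\ge\chi_*$.

The value $|t|$ increases only if $\lambda>2$. In that case (17) gives $\chi<1/(2\gamma)$, and hence

$$(B\sigma t')^2\le M^2BG\chi\le1.$$

This proves the claim.

By (5), every sweep now satisfies $z_k-z_{k+1}\le z_k^q/(4B)$. In particular $z_{k+1}\ge z_k/2$, so

$$\int_{z_{k+1}}^{z_k}z^{-q}dz\le\frac{2^q}{4B}.$$

Reaching $z_\epsilon$ takes at least $cB\int_{z_\epsilon}^{z_0}z^{-q}dz$ sweeps. Recall that $z_\epsilon\le z_0/2$. For $q>1$, this number is at least $cB\epsilon^{-(q-1)/(q+1)}$. For $q=1$, it is at least $cB\ln(1+1/(B\epsilon))$.

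**Case 2: $B\epsilon^\nu\ge c_0$.** Take $\sigma=\sigma_1$ and fix numbers

$$\frac1{1-\gamma}-1<\tau_1<\tau_2<\tau_3<\frac1{\delta(1-\gamma)}-1.$$

Let $\bar\alpha$ be the smallest power of $\delta$ that is at least $C_0\epsilon^\nu$. We choose the constant $C_0$ so large that

$$B\sigma\bar\alpha\ge2,\qquad 2\tau_1\sigma\bar\alpha>z_\epsilon^{2q}. \tag{18}$$

Taking $\epsilon_0$ small makes $\bar\alpha$ as small as needed. Start from

$$t_0=\frac{\bar\alpha}{2-\bar\alpha},\qquad z_0^{2q}=2\tau_2\sigma\bar\alpha,$$

with an admissible $\xi_0$ so small that $G_0\le\tau_3\sigma\bar\alpha$.

Whenever $|t|=t_0$, (18) gives $|w|=1+t_0$. Thus $\bar\alpha|w|=2t_0$, and a step $\bar\alpha$ takes $t$ to $-t$. With $\tau=G/(\sigma\bar\alpha)$, test (14) becomes

$$\frac\alpha{\bar\alpha}w^2+\frac{\rho(\alpha)}{\sigma\alpha\bar\alpha}\le(1-\gamma)(\tau+w^2).$$

As $\bar\alpha\to0$, we have $w^2\to1$. At $\alpha=\bar\alpha$, the second term on the left is at most $\tau\bar\alpha/4$. For small $\epsilon_0$ and all $\tau\in[\tau_1,\tau_3]$, the test therefore holds at $\bar\alpha$ and fails at every $\alpha\ge\bar\alpha/\delta$.

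By (4) and (5), $\tau$ stays in this interval as long as $z^{2q}\ge2\tau_1\sigma\bar\alpha$. Throughout this period, the step is $\bar\alpha$ and $E>\epsilon$. To end it, $z$ must lose a fixed fraction of $z_0$, and each sweep removes at most $\bar\alpha z_0^q/2$. Therefore

$$N(\epsilon,B)\ge c\,z_0^{1-q}/\bar\alpha\ge c\,\epsilon^{-(3q-1)/(q+1)}\ge c\,T_q(\epsilon,B).\qquad\square$$

## 4 Conclusion

Under Assumption 1, the bound on the scaling factors of IDA-SO can be removed without losing optimality of the limit points. For backtracking factors at most $1/2$, it cannot be removed without losing convergence of the path flows, even with strictly increasing affine costs. For every bound, $T_q(\epsilon,B)$ is the sharp order of the worst-case number of sweeps.

These worst-case results are compatible with the good performance reported in [8]. Our starting points are close to equilibrium and are not the all-or-nothing initialization used there. The constructions also rely on exact arithmetic, since some expensive paths retain very small positive flows. They do not cover implementations that discard flows below a threshold.

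Two questions remain open: whether the oscillation can occur with a single origin, and how fast the number of oscillations can grow with a finite bound $B$.

## A Recalls on projections, line search and error bounds

The following estimates are of standard type; see [12, 4, 13]. We prove them to show how the constants depend on $B$.

**Proposition 5.** *Suppose that Assumption 1 holds. Consider one step $x'=x+\alpha\tilde d$ of Algorithm 1, and put $D=-\nabla f(x)^T\tilde d$.*

*(i) If path $j$ belongs to a pair of the current origin and costs $\bar c_j$ more than its shortest path, then $\bar c_j\min\{x_j,\bar c_j\}\le4D$.*

*(ii) We have $\alpha\ge c\max\{1/B,D\}$. If $B<\infty$, then $\|\tilde d\|^2\le BD$.*

*(iii) We have $\|\nabla f(x')-\nabla f(x)\|^2\le CD$.*

*(iv) Every $x\in\mathcal F$ is within distance $CE(x)^{1/(q+1)}$ of an equilibrium.*

*Proof.* The vector $d_{(p)}$ minimizes $\nabla_{(p)}f(x)^Td+\|d\|^2/2$ subject to $x_{(p)}+d\in\mathcal F_p(x)$. Its optimality condition gives

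$$-\nabla_{(p)}f(x)^Td_{(p)}\ge\|d_{(p)}\|^2. \tag{19}$$

Moreover, $D$ is the sum of the left-hand sides, weighted by scaling factors in $[1,B]$.

(i) Moving $\min\{x_j,\bar c_j\}/2$ units from path $j$ to the selected shortest path is feasible in this minimization. The resulting value is at most $-\bar c_j\min\{x_j,\bar c_j\}/4$. The same upper bound therefore holds for $\nabla_{(p)}f(x)^Td_{(p)}$.

(ii) The inequality $\|\tilde d\|^2\le BD$ follows from (19). For every $B$, the point $x+\tilde d$ is feasible, so $\|\tilde d\|\le C$ and $D\le C$. Let $L>0$ be a Lipschitz constant of $\nabla f$ on $\mathcal F$. If $\tilde d=0$, then $\alpha=1$. Otherwise, every trial step not exceeding $D/(L\|\tilde d\|^2)$ passes the Armijo test. Hence

$$\alpha\ge\min\left\{1,\frac{\delta D}{L\|\tilde d\|^2}\right\}\ge c\max\{1/B,D\}.$$

(iii) Each $s_i$ is nondecreasing and Lipschitz on the range of feasible flows. Therefore

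$$\big(s_i(y_i')-s_i(y_i)\big)^2\le C\int_{y_i}^{y_i'}\big(s_i(t)-s_i(y_i)\big)dt.$$

The integrals sum to $f(x')-f(x)+\alpha D\le D$. The claim follows from $\nabla f(x)=H^Ts(y)$.

(iv) Fix an equilibrium $x^\star$, with arc flows $y^\star$. Then

$$E(x)=\nabla f(x^\star)^T(x-x^\star)+\sum_i\int_{y_i^\star}^{y_i}\big(s_i(t)-s_i(y_i^\star)\big)dt.$$

The first term is nonnegative. The $i$-th integral is at least $\psi_i|y_i-y_i^\star|^{q_i+1}/(q_i+1)$, and it vanishes if $\psi_i=0$. The equilibria are thus the points of $\mathcal F$ satisfying

$$\nabla f(x^\star)^T(x-x^\star)=0,\qquad y_i=y_i^\star\ \text{ whenever }\psi_i>0.$$

At any $x\in\mathcal F$, these equations have residual at most $CE(x)^{1/(q+1)}$. By Hoffman's theorem [9], the distance to the solution set of a consistent finite linear system is at most a constant times the norm of the constraint violation. This proves (iv). □

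## B Proof of Proposition 2

*Proof.* **Type I.** The cost difference between the two arcs is $\Delta(z)=2+z^q-(1-z)^q$. On $[0,1/4]$, it takes values in $[1,2]$ and has derivative in $[0,2q]$.

The projection moves $\min\{z,\Delta(z)/2\}=z$ units. Hence $\beta_p=1$ and

$$z'=(1-\alpha)z,\qquad G=z\Delta(z),\qquad g=\int_0^z\Delta(t)\,dt.$$

Taylor's formula gives $0\le\rho(\alpha)\le q\alpha^2z^2\le\alpha^2G/4$. Finally,

$$G\ge G'\ge(1-\alpha)z\big(\Delta(z)-2q\alpha z\big)\ge(1-2\alpha)G.$$

**Type II.** Projection onto a simplex adds a common constant to all components and takes positive parts. Here the constant is $1+(z^q+\xi)/2$, and the direction is

$$\left(\frac{z^q+\xi}2,\ -\frac{z^q-\xi}2,\ -\xi\right).$$

Since $\xi>0$, we have $\beta_p=1$. Moreover,

$$G=\frac{z^{2q}}2+\xi\left(1-\frac{z^q}2\right).$$

The relations (5) follow, using $\xi<z^{2q}\le z^q/4$.

For $z\le1/4$ we have $qz^{q-1}\le1$. Taylor's formula therefore gives

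$$0\le\rho(\alpha)\le\alpha^2z^{2q}/8\le\alpha^2G/4.$$

By Bernoulli's inequality,

$$(z')^{2q}\ge z^{2q}(1-q\alpha z^{q-1})\ge(1-\alpha)z^{2q}.$$

Together with $\xi'=(1-\alpha)\xi$ and $z'<z$, this proves admissibility for $\alpha<1$ and gives $G'\ge(1-\alpha)G$. Finally, $G$ increases with $\xi$, and it increases with $z$ wherever $\xi<z^q$. Decreasing first $\xi$ and then $z$ shows that $G'\le G$. □

## References

[1] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods. *Mathematical Programming*, 137:91–129, 2013.

[2] H. Bar-Gera and A. Luzon. Non-unique route flow solutions for user-equilibrium assignments. *Traffic Engineering and Control*, 2007.

[3] J. Bolte, C. W. Combettes, and E. Pauwels. The iterates of the Frank-Wolfe algorithm may not converge. *Mathematics of Operations Research*, 49(4), 2024.

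[4] J. Bolte, T. P. Nguyen, J. Peypouquet, and B. W. Suter. From error bounds to the complexity of first-order descent methods for convex functions. *Mathematical Programming*, 165:471–507, 2017.

[5] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 195:553–603, 2022.

[6] S. Bonettini and M. Prato. New convergence results for the scaled gradient projection method. *Inverse Problems*, 31(9):095008, 2015.

[7] M. D. Canon and C. D. Cullum. A tight upper bound on the rate of convergence of Frank-Wolfe algorithm. *SIAM Journal on Control*, 6(4):509–516, 1968.

[8] A. Cassioli, D. Di Lorenzo, and M. Sciandrone. Decomposition methods based on projected gradient for network equilibrium problems. Manuscript, Università degli Studi di Firenze.

[9] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4):263–265, 1952.

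[10] A. N. Iusem. On the convergence properties of the projected gradient method for convex optimization. *Computational and Applied Mathematics*, 22(1):37–52, 2003.

[11] M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. In *Proceedings of the 30th International Conference on Machine Learning*, pages 427–435, 2013.

[12] Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. *Annals of Operations Research*, 46:157–178, 1993.

[13] P. Tseng and S. Yun. A coordinate gradient descent method for nonsmooth separable minimization. *Mathematical Programming*, 117:387–423, 2009.
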